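# Bézier Mode Connectivity: Existence and Degree Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained neural networks are routinely joined by a quadratic Bézier curve of nearly constant loss. Existing theory for deep nonlinear networks gives polygonal or merely continuous paths, and does not explain why degree two is enough. We prove that it is enough for ReLU networks with at least two hidden layers, under norm bounds and a mild diversity condition on the first layer. The required width is polynomial at each fixed depth and independent of the input dimension, and no units are permuted. Cubic curves join all bounded pairs, with no independence or diversity assumption. We then show that no fixed degree suffices for near-minimizers once weight decay is counted in the objective. For two-layer networks we determine the cost of staying within $\varepsilon$ of the optimum. ReLU networks need degree $\Theta(\log(1/\varepsilon))$, or $\Theta(\varepsilon^{-1/4})$ line segments. For tanh networks with multi-modal optimal weights, both quantities are $\Theta(1/\varepsilon)$.

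## 1 Introduction

The loss usually rises sharply on the segment between two independently trained networks $\theta^0$ and $\theta^1$. Garipov et al. [10] and Draxler et al. [6] discovered that a curved path avoids this barrier. In [10], one trainable control point $\theta^*$ was enough, through the quadratic Bézier curve

$$\theta(t)=(1-t)^2\theta^0+2t(1-t)\theta^*+t^2\theta^1. \tag{1}$$

Fitting (1) has since become a standard way to explore loss landscapes.

The available proofs concern other paths. Connectivity of sublevel sets is studied in [3, 9, 15]. Kuditipudi et al. [12] join noise-stable deep networks with ten segments, and Shevchenko and Mondelli [16] join two-layer SGD solutions with seven. Lin, Li and Wu [13] obtain two segments for linear networks and for a two-layer teacher–student model. Another line of work permutes one endpoint before interpolating [7, 8]. Anokhin and Yarotsky [1] treat the units as random particles and design paths, such as trigonometric arcs, that aim to preserve their distribution.

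Smoothing a polygon gives a polynomial curve, but its degree grows as the permitted barrier shrinks. Bounded degree poses a different problem. A polygon can move one block of weights while freezing the others, whereas (1) mixes both endpoints in every layer at every interior time. We therefore ask:

> *What degree does a low-loss curve between two independently trained networks need?*

The answer depends on whether the loss includes weight decay. Connectivity is known for regularized two-layer models [9, 11], but we know of no sharp bounds on the degree or number of segments required.

Our **main contributions** are as follows:

1. **Characterization of near-minimizers.** Weight decay confines near-minimizers to a thin spherical shell. In two-layer networks it also confines most units to the wells of an explicit potential.
2. **Existence of quadratic curves.** Without the penalty, degree two suffices for independent deep ReLU networks, and degree one does not. To our knowledge this is the first proof that (1) connects deep nonlinear networks with vanishing barrier.
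3. **Sharp obstructions under weight decay.** We rule out bounded degree for every architecture, and prove matching upper and lower bounds for two-layer networks.

| Setting | Degree | Line segments |
|---|---|---|
| Deep ReLU, no penalty | $2$ | |
| Any architecture, weight decay | $\Omega\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ | $\Omega(\varepsilon^{-1/4})$ |
| Two-layer ReLU, weight decay | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/4})$ |
| Two-layer tanh, weight decay | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |

### 1.1 Preliminaries

Inputs have a law $\mu$ on the unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm. A network $\theta=(W_\ell,b_\ell)_{\ell=1}^L$ of depth $L$ and hidden width $n$ computes

$$z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)+b_{\ell+1},\qquad f_\theta=z_L.$$

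Unless stated otherwise, $\sigma$ is the ReLU. The output dimension is arbitrary.

**Definition 1.1.** A *$(K,D)$-curve* is a continuous curve made of $K$ polynomial pieces of degree at most $D$. Bézier curves have $K=1$, and polygons have $D=1$. A curve from $\theta^0$ to $\theta^1$ *interpolates within $\varepsilon$* if

$$\sup_{t\in[0,1]}\big\|f_{\theta(t)}-(1-t)f_{\theta^0}-tf_{\theta^1}\big\|\le\varepsilon.$$

For any expected loss $\mathcal L$ that is convex and $1$-Lipschitz in the prediction, this implies

$$\mathcal L(\theta(t))\le(1-t)\mathcal L(\theta^0)+t\mathcal L(\theta^1)+\varepsilon.$$

**Definition 1.2.** Let $B\ge2$. A pair of networks is *$B$-bounded* if one of the following holds:

- (i) $|\theta^0|,|\theta^1|\le B$.
- (ii) Every matrix $[W_\ell\ \ b_\ell]$ of both networks has operator norm at most $B$, and $\mu$ is supported on at most $B$ points.

Case (i) allows population losses. Case (ii) allows hidden matrices with a Gaussian component of entrywise variance $1/n$.

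**Definition 1.3.** A random network is *exchangeable* if permuting its first-layer units, together with their outgoing weights, preserves its law. For $\rho\in(0,1]$, a network is *$\rho$-spread* if, for every $x\in\operatorname{supp}\mu$ and $c\in\mathbb R$, at least $\rho n$ indices $i$ satisfy $|z_{1,i}(x)-c|\ge\rho/\sqrt n$.

## 2 Characterization of near-minimizers

This section describes the sets in which a low-loss curve must stay under weight decay. All proofs are in Appendix B.

Let $\mathcal L\ge0$ be any loss on any family of Euclidean parameter spaces, such as all widths of one architecture. Define the optimal value and the *excess* by

$$\Phi(\lambda)=\inf_\theta\big\{\mathcal L(\theta)+\lambda|\theta|^2\big\},\qquad \mathcal E(\theta)=\mathcal L(\theta)+\lambda|\theta|^2-\Phi(\lambda).$$

**Lemma 2.1.** *For almost every $\lambda>0$ there are $s\ge0$ and $C,\varepsilon_0>0$ such that $\mathcal E(\theta)\le\varepsilon\le\varepsilon_0$ implies $\big||\theta|^2-s\big|\le C\sqrt\varepsilon$.*

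### 2.1 Two-layer networks

Let $\sigma$ be ReLU or tanh. A unit $u=(a,w)\in\mathbb R\times\mathbb R^{d+1}$ computes $\varphi(u)(x)=a\,\sigma(\langle w,(x,1)\rangle)$. Given labels $y\in L^2(\mu)$ and $\lambda>0$, the mean-field objective [5, 14] is

$$R(\nu)=\|f_\nu-y\|^2+\lambda\int|u|^2\,d\nu,\qquad f_\nu=\int\varphi\,d\nu.$$

Here $\nu$ ranges over probability measures with finite second moment. We identify a network $\theta=n^{-1/2}(u_1,\dots,u_n)$ with the empirical measure of its units.

Fix a compactly supported minimizer $\nu_*$, and put $f_*=f_{\nu_*}$. The excess is then $\mathcal E=R-R(\nu_*)$. Define

$$U(u)=\lambda|u|^2+2\langle f_*-y,\varphi(u)\rangle,\qquad V=U-\int U\,d\nu_*.$$

The following is the usual first-order optimality condition, with its exact remainder.

**Proposition 2.2.** *The potential $V$ is nonnegative, vanishes on $\operatorname{supp}\nu_*$, and satisfies*

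$$\mathcal E(\nu)=\|f_\nu-f_*\|^2+\int V\,d\nu. \tag{2}$$

*For ReLU, $V=U$.*

## 3 Existence

In this section the penalty is not part of the loss. All proofs are in Appendix C.

### 3.1 Independent endpoints

**Theorem 3.1.** *For every $L\ge3$ there is $C=C(L)$ with the following property. Let $\varepsilon\in(0,1)$, and let $\theta^0,\theta^1$ be independent exchangeable ReLU networks of depth $L$ and width*

$$n\ge\big(B/(\rho\varepsilon)\big)^{C}.$$

*Outside an event of probability at most $\varepsilon$, if the pair is $B$-bounded and $\theta^0$ is $\rho$-spread, then some quadratic Bézier curve from $\theta^0$ to $\theta^1$ interpolates within $\varepsilon$.*

The curve (1) is the straight segment plus $t(1-t)\Xi$, for a vector $\Xi$ that we may choose. We place a narrow auxiliary network in $\Xi$, whose output cancels the error of the segment.

The auxiliary network must know the time. Its own weights reveal only $t(1-t)$, which does not distinguish $t$ from $1-t$. Independence supplies the missing information: on almost every input, some of a few fixed first-layer units have different pre-activations at the two endpoints. Once pushed into their linear regime, these units serve as a clock.

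The spread condition holds automatically for standard training.

**Corollary 3.2.** *Let $L\ge3$, and let $\mu$ be supported on a training set of at most $B$ points. Initialize the layers independently with i.i.d. entries, using $\mathcal N(0,1/n)$ for the first-layer weights and biases. Train two independent copies by SGD, momentum or Adam without weight decay, for any number of steps. If $n\ge(B/\varepsilon)^{C(L)}$, then the probability that the resulting pair is $B$-bounded but admits no quadratic curve interpolating within $\varepsilon$ is at most $\varepsilon$.*

**Remark 3.3.** Degree one does not suffice in Theorem 3.1. Take $x=\pm1$, $n$ even and all biases zero. Give the first layer weights $\pm n^{-1/2}$ with a uniformly random balanced sign pattern. Set all intermediate weights to $1/n$ and all output weights to $2n^{-1/2}$. This network is $\frac12$-spread, has $|\theta|^2=L+3$, and outputs $1$. The midpoint of two independent copies outputs $\frac12+o(1)$ with high probability.

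### 3.2 Arbitrary endpoints

A second control point provides a clock directly.

**Theorem 3.4.** *For every $L\ge2$ there is $C=C(L)$ such that, for $\varepsilon\in(0,1)$, every $B$-bounded pair of width $n\ge(B/\varepsilon)^C$ is joined by a cubic Bézier curve that interpolates within $\varepsilon$.*

## 4 Impossibility

We now require the regularized excess $\mathcal E$ to stay small along the curve. All proofs are in Appendix D.

### 4.1 Arbitrary architectures

**Theorem 4.1.** *In the setting of Lemma 2.1, for almost every $\lambda>0$ there are $C,\varepsilon_0>0$ such that every $(K,D)$-curve with $\sup_t\mathcal E(\theta(t))\le\varepsilon\le\varepsilon_0$ satisfies*

$$|\theta(1)-\theta(0)|\le CKD\,\varepsilon^{1/(4D)}.$$

For endpoints at a fixed positive distance, this gives the second row of the table. The constants are uniform over the family, so adding width does not help. The theorem concerns near-global minimizers, and does not conflict with experiments whose endpoints have appreciable excess.

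### 4.2 Two-layer ReLU networks

In the setting of §2.1, draw all $2n$ units of $\theta^0$ and $\theta^1$ independently from $\nu_*$. This is the mean-field model of two independent runs that reach the optimum.

Let $D_n(\varepsilon)$ be the least degree of a Bézier curve joining them with excess at most $\varepsilon$ throughout. Let $K_n(\varepsilon)$ be the least number of segments of such a polygon. We write $D_n\asymp g(\varepsilon)$ if there are $c,C>0$ such that, for every sufficiently small $\varepsilon$,

$$\mathbb P\big(c\,g(\varepsilon)\le D_n(\varepsilon)\le C\,g(\varepsilon)\big)\to1\quad\text{as }n\to\infty.$$

The notation $K_n\asymp g(\varepsilon)$ has the same meaning.

**Theorem 4.2.** *Let $\sigma$ be ReLU, let $\mu$ have finite support, and let $\lambda>0$. If $\operatorname{supp}\nu_*$ is not contained in a line through the origin, then*

$$D_n\asymp\log(1/\varepsilon),\qquad K_n\asymp\varepsilon^{-1/4}.$$

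Here $V$ vanishes only on finitely many rays. By independence, a positive fraction of the units must change rays. They can do so through the origin at no cost in $V$, but a polynomial of degree $D$ can follow that corner only to accuracy $e^{-O(D)}$.

### 4.3 Two-layer tanh networks

Without homogeneity, there may be no free route between modes.

**Definition 4.3.** The minimizer $\nu_*$ is *multi-modal* if $\{V=0\}$ is the union of two disjoint compact sets $Z_0,Z_1$, each of positive $\nu_*$-mass.

**Theorem 4.4.** *Let $\sigma=\tanh$ and let $\nu_*$ be multi-modal. There is $c>0$ such that, with probability tending to one, every $(K,D)$-curve from $\theta^0$ to $\theta^1$ satisfies $\sup_t\mathcal E(\theta(t))\ge c/(KD)$. Moreover,*

$$D_n\asymp1/\varepsilon,\qquad K_n\asymp1/\varepsilon.$$

The lower bound adapts the low-go-zone argument of Tsimpos, Sharp and Marzouk [17] for generative flows. Few particles can occupy the gap between modes at any one time, yet independent endpoints force many to cross it. In our setting, (2) bounds the occupation and Bernstein's inequality bounds the crossing speed. Example D.1 gives a broad class of multi-modal minimizers.

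## 5 Conclusion and discussion

One control point is enough to join independent wide ReLU networks, and the curve can track the weighted average of their predictions. Counting weight decay removes this freedom. The necessary degree then depends on the activation: it is logarithmic in $1/\varepsilon$ for two-layer ReLU networks and linear in $1/\varepsilon$ for multi-modal tanh networks.

Theorem 3.1 is an existence result. The exponent $C(L)$ is large, the control point has large weights, and we do not claim that gradient-based curve fitting finds this curve.

**Open questions.**

1. *One hidden layer.* Does Theorem 3.1 hold for $L=2$? Our proof gives degree three there.
2. *Short curves.* How does the best barrier depend on a norm constraint on the control point?
3. *Deep regularized networks.* How far is Theorem 4.1 from sharp when $L\ge3$?

## A Auxiliary results

We use three classical inequalities for a real polynomial $P$ of degree at most $D$; see [4].

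- **Chebyshev.** For $T\ge1$, $\sup_{[-T,T]}|P|\le(2T)^D\sup_{[-1,1]}|P|$.
- **Bernstein.** For $|t|<T$, $|P'(t)|\le D(T^2-t^2)^{-1/2}\sup_{[-T,T]}|P|$.
- **Remez.** If $E\subset[0,1]$ has measure $s>0$, then $\sup_{[0,1]}|P|\le(4/s)^D\sup_E|P|$.

They extend to vector-valued polynomials by taking inner products with unit vectors.

The next lemma is Maurey's sampling argument (see [2]), applied one layer at a time.

**Lemma A.1.** *Let $\theta$ be a ReLU network with $|\theta|\le A$, where $A\ge1$. For every $m$ there is a network $\theta'$ of the same depth and width $m$ with $|\theta'|\le A$ and $\|f_\theta-f_{\theta'}\|\le L(2A)^L/\sqrt m$.*

*Proof.* By induction, $|z_\ell|\le(2A)^\ell$. Fix a hidden layer $\ell$. Let $\alpha_i$ collect the incoming weights and bias of unit $i$, and let $\beta_i$ collect its outgoing weights. If all of these vanish, use $m$ zero units.

Otherwise, sample $m$ units independently with probabilities $\pi_i\propto|\alpha_i|^2+|\beta_i|^2$. Multiply both vectors of each sampled unit by $(m\pi_i)^{-1/2}$. This preserves $|\theta|$. The new $z_{\ell+1}$ is unbiased, with variance at most

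$$\frac1m\sum_{i:\pi_i>0}\frac{|\beta_i|^2\sigma(z_{\ell,i})^2}{\pi_i}\le\frac{A^2|z_\ell|^2}{m}.$$

Each later layer is $A$-Lipschitz. Hence some sample changes the output by at most $(2A)^L/\sqrt m$ in $L^2(\mu)$. Repeat for every hidden layer. ∎

**Lemma A.2.** *Let $k\le5$, $A\ge2$ and $\eta\in(0,1)$. Every $A$-Lipschitz function $H:[-A,A]^k\to[-A,A]$ is uniformly within $\eta$ of a one-hidden-layer ReLU network, without output bias, whose width and coefficients are at most $(A/\eta)^{O(1)}$.*

*Proof.* Extend $H$ by reflections to a periodic Lipschitz function. Its product Fejér mean of order $J$ has uniform error $O(A^2\log J/J)$. This mean is a sum of at most $(2J+1)^k$ terms $\alpha\cos(\langle\omega,v\rangle+\phi)$, with $|\alpha|\le A$ and $|\omega|=O(J)$. Replace each cosine by its piecewise linear interpolant on a polynomially fine grid. On the relevant interval, the interpolant is a linear combination of shifted ReLUs. ∎

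## B Proofs for Section 2

*Proof of Lemma 2.1.* The function $\Phi$ is finite and concave on $(0,\infty)$, so it has a second-order expansion at almost every $\lambda$. At such a point, put $s=\Phi'(\lambda)$. There is $C_0>0$ such that, for all small $|h|$,

$$\Phi(\lambda+h)\ge\Phi(\lambda)+sh-C_0h^2.$$

If $\mathcal E(\theta)\le\varepsilon$, then also $\Phi(\lambda+h)\le\Phi(\lambda)+\varepsilon+h|\theta|^2$. Thus $h(s-|\theta|^2)\le\varepsilon+C_0h^2$. Take $h=\pm\sqrt\varepsilon$. ∎

*Proof of Proposition 2.2.* Expanding $\|(f_\nu-f_*)+(f_*-y)\|^2$ gives (2). Apply it to $\nu=(1-s)\nu_*+s\delta_u$ to obtain $0\le sV(u)+O(s^2)$. Hence $V\ge0$. Since $V$ is continuous and $\int V\,d\nu_*=0$, it vanishes on $\operatorname{supp}\nu_*$.

It follows that $\int U\,d\nu_*=\min U$. For ReLU, $U$ is positively $2$-homogeneous, so a finite minimum must be zero. ∎

## C Proofs for Section 3

*Proof of Theorems 3.1 and 3.4.* For Theorem 3.4, set $\rho=1$ and omit Step 2.

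Call a quantity *moderate* if it is at most $(B/(\rho\varepsilon))^{C}$ for some $C$ depending only on $L$. Such bounds do not depend on $n$ or on the input and output dimensions. All pointwise statements concern $x\in\operatorname{supp}\mu$. Put

$$\gamma=t(1-t),\qquad \bar\theta(t)=(1-t)\theta^0+t\theta^1.$$

Let $\bar W_\ell$ and $\bar z_\ell$ be the weights and pre-activations of $\bar\theta(t)$. By induction on $\ell$, both $|\bar z_\ell|$ and the Lipschitz constant of $\bar z_\ell$ in $t$ are moderate.

### Step 1: The required correction

Define

$$\Delta(t)=(1-t)f_{\theta^0}+tf_{\theta^1}-f_{\bar\theta(t)}.$$

It vanishes at $t=0,1$ and has a moderate Lipschitz constant $P_0$ in $t$. Let $\phi_j$ be the hat functions of the grid $\{j/J\}$. For a moderate $J\ge4$,

$$\Big\|\Delta(t)-\sum_{j=2}^{J-2}\phi_j(t)\Delta(j/J)\Big\|\le\frac{2P_0}{J}\le\frac\varepsilon8.$$

Each $\bar\theta(t)$ agrees on $\operatorname{supp}\mu$ with a network of moderate Euclidean norm. This is immediate in case (i) of Definition 1.2. In case (ii), multiply each layer matrix on the right by the orthogonal projection onto the span of its inputs, with the constant coordinate appended. That span has dimension at most $B$, so the resulting Frobenius norm is at most $B^{3/2}$.

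Apply Lemma A.1 to the three networks in each $\Delta(j/J)$, and run all the narrow networks in parallel. Represent their output biases by constant units. This gives

$$\widetilde\Delta(t,x)=\sum_{a=1}^{m}\psi_a(t)\,\sigma(\zeta_a(x))\,o_a,\qquad \sup_t\|\widetilde\Delta(t)-\Delta(t)\|\le\frac\varepsilon4. \tag{3}$$

Here $m$ and the norms of the output vectors $o_a$ are moderate. The vector $\zeta$ is the output of a depth-$(L-1)$ network of moderate width and norm. Each $\psi_a$ is one of $\phi_2,\dots,\phi_{J-2}$, extended by zero to $\mathbb R$. In particular,

$$\psi_a(t)\ne0\ \Longrightarrow\ \gamma\ge2\gamma_0,\qquad\text{where }\gamma_0=\frac1{4J}. \tag{4}$$

Fix a moderate $P_1\ge1$ with $\sum_a|o_a|(1+|\zeta_a(x)|)\le P_1$ for all $x$. Put $\eta=(\varepsilon/(8P_1))^2$.

### Step 2: A clock from independence

We may condition on the two networks up to first-layer permutations, and take these permutations to be independent and uniform. Boundedness and spread are permutation invariant, so assume that they hold. Set

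$$k=\Big\lceil\frac2\rho\log\frac8{\varepsilon\eta}\Big\rceil,\qquad T=\{1,\dots,k\},$$

and require $n\ge2k/\rho$. Write $z_i^j(x)$ for the $i$th first-layer pre-activation of $\theta^j$.

Fix $x$ and the permutation of $\theta^1$. Reveal the units of $\theta^0$ in the positions of $T$ one at a time. At each position $i$, at least $\rho n-k\ge\rho n/2$ remaining choices give

$$|z_i^1(x)-z_i^0(x)|\ge\rho/\sqrt n. \tag{5}$$

Thus (5) fails for every $i\in T$ with probability at most $(1-\rho/2)^k\le\varepsilon\eta/8$. By Fubini's theorem and Markov's inequality, with probability at least $1-\varepsilon/2$ the inputs on which it fails throughout $T$ have mass at most $\eta/4$.

Project the first-layer rows of both networks onto $\operatorname{span}\{(x,1):x\in\operatorname{supp}\mu\}$. Their squared norms sum to at most $2B^3$. By Markov's inequality, with probability at least $1-\varepsilon/2$ the rows indexed by $T$ contribute at most $4kB^3/(\varepsilon n)$. On this event, each $\sqrt n\,z_i^j$ with $i\in T$ agrees on $\operatorname{supp}\mu$ with an affine function whose coefficient vector has moderate norm. In particular, it is bounded by a moderate $P_2$.

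Fix an outcome in both events. For $g\in[-1,1]^T$, define

$$p(x)=\sqrt n\sum_{i\in T}g_iz_i^0(x),\qquad \delta(x)=\sqrt n\sum_{i\in T}g_i\big(z_i^1(x)-z_i^0(x)\big).$$

Suppose (5) holds for some $i\in T$, and draw $g$ uniformly. Conditioning on its other coordinates shows that $|\delta(x)|<\rho\eta/2$ with probability at most $\eta/2$. We can therefore fix $g$ such that the *good* inputs, those with $|\delta(x)|\ge\rho\eta/2$, have mass at least $1-\eta$.

Put $\beta_0=P_2/\gamma_0$ and $\beta=\beta_0\sum_i g_i$. The clock is

$$\xi(t,x)=\sqrt n\sum_{i\in T}g_i\,\sigma\Big(\bar z_{1,i}(t,x)+\frac{\beta_0\gamma}{\sqrt n}\Big).$$

Its absolute value is moderate at all times. When $\gamma\ge\gamma_0$, every argument of $\sigma$ is nonnegative, and so

$$\xi=p+t\delta+\beta\gamma. \tag{6}$$

### Step 3: The auxiliary network

We construct a network with pre-activations

$$\begin{aligned}
v_1&=\gamma\,(\Omega_1x+c_1+tc_1'),\\
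v_2&=\gamma\,(\Omega_2\sigma(v_1)+c_2+\xi c_2'),\\
v_\ell&=\gamma\,\Omega_\ell\sigma(v_{\ell-1})\qquad(3\le\ell\le L).
\end{aligned}$$

The coefficients do not depend on $t$. We take $c_1'=0$ in the quadratic case and $c_2=c_2'=0$ in the cubic case.

Include the network for $\zeta$, replacing its later biases by weights from a constant channel that starts in the first layer. Carry other scalars forward using $s=\sigma(s)-\sigma(-s)$. By homogeneity, each layer multiplies all these signals by $\gamma$.

*Cubic case.* A unit in layer $L-1$ can receive $\gamma^{L-1}$ times any fixed linear combination of $1,t,\zeta_a$. For arbitrary one-hidden-layer networks $N_a$ without output bias, we can therefore arrange

$$v_L=\gamma^L\sum_aN_a(t,\zeta_a)\,o_a.$$

Define $H_a(t,Y)=\psi_a(t)\sigma(Y)/(t(1-t))^L$, with value zero wherever $\psi_a$ vanishes. Substituting $H_a$ for $N_a$ gives exactly $\widetilde\Delta$.

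*Quadratic case.* Start channels for $1,p,\delta$ in the first layer, and for $1,\xi$ in the second. Since $L\ge3$, a unit in layer $L-1$ can receive $\gamma^{L-2}$ times any fixed linear combination of $1,\gamma,\gamma\zeta_a,\gamma p,\gamma\delta,\xi$. We can therefore arrange

$$v_L=\gamma^{L-1}\sum_aN_a(\gamma,\gamma\zeta_a,\gamma p,\gamma\delta,\xi)\,o_a. \tag{7}$$

Let $\chi$ be zero below $\gamma_0$, one above $2\gamma_0$, and linear in between. Define

$$H_a(G,Y,P,Q,X)=\frac{\chi(G)}{G^{L}}\,\sigma(Y)\,\psi_a\!\left(\frac{(GX-P-\beta G^2)\,Q}{\max\{Q^2,(\gamma_0\rho\eta/2)^2\}}\right),$$

with value zero for $G\le\gamma_0$. Substitute $H_a$ for $N_a$ in (7).

If $x$ is good and $\gamma\ge\gamma_0$, then (6) shows that the argument of $\psi_a$ equals $t$. By (4), the output is then exactly $\widetilde\Delta(t,x)$. If $\gamma<\gamma_0$, both the output and $\widetilde\Delta$ vanish. On inputs that are not good, both are bounded by $P_1$. The $L^2(\mu)$ error is therefore at most $2P_1\sqrt\eta=\varepsilon/4$ at every time.

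*Both cases.* The arguments of $H_a$ lie in a cube of moderate size, on which $H_a$ has a moderate supremum and Lipschitz constant. Use Lemma A.2 to choose $N_a$ within $\varepsilon/(4P_1)$ of $H_a$. Together with (3), this gives

$$\sup_t\|v_L(t)-\Delta(t)\|\le\frac{3\varepsilon}4. \tag{8}$$

The auxiliary network has moderate width $M$, moderate parameter norm and moderate pre-activations.

### Step 4: Placing it on existing units

Let $\kappa\in(0,1)$ be chosen below. For each hidden layer,

$$\sum_{i=1}^n\sup_t\|\bar z_{\ell,i}(t)\|^2\le2\|\bar z_\ell(0)\|^2+2\int_0^1\|\partial_t\bar z_\ell\|^2\,dt\le P_3,$$

where $P_3$ is moderate. Select the $M$ units with the smallest summands, avoiding $T$ in the first layer. Let $E_\ell:\mathbb R^M\to\mathbb R^n$ be the corresponding coordinate embedding. If $n\ge2M$ and $2MP_3/n\le\kappa^{2L}$, then

$$\sup_t\|E_\ell^\top\bar z_\ell(t)\|\le\kappa^L. \tag{9}$$

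Let $E_0,E_L$ be identities. Put $s_0=1$ and $s_\ell=\kappa^{L-\ell}$ for $\ell\ge1$. Form $\theta(t)$ from $\bar\theta(t)$ by adding

- $\gamma\,(s_\ell/s_{\ell-1})E_\ell\Omega_\ell E_{\ell-1}^\top$ to each $W_\ell$;
- $\gamma s_1E_1(c_1+tc_1')$ to $b_1$.

In the quadratic case, extend $g$ by zero to $\mathbb R^n$ and also add

- $\gamma\beta_0n^{-1/2}\mathbf 1_T$ to $b_1$;
- $\gamma s_2E_2c_2$ to $b_2$;
- $\gamma s_2\sqrt n\,E_2c_2'g^\top$ to $W_2$.

This curve has the required endpoints and degree. The selected units avoid $T$, so the last addition contributes exactly $\gamma s_2\xi E_2c_2'$ to the second layer.

### Step 5: Controlling interference

Write the pre-activations of $\theta(t)$ as

$$z_\ell=\bar z_\ell+s_\ell E_\ell v_\ell+e_\ell.$$

We claim that $\sup_t\|e_\ell\|\le A_\ell\kappa s_\ell$, where each $A_\ell$ is moderate and independent of $\kappa$.

In the cubic case, $e_1=0$. In the quadratic case, $e_1=\gamma\beta_0n^{-1/2}\mathbf 1_T$, so the claim holds for $\ell=1$ once $\beta_0\sqrt{k/n}\le\kappa^L$.

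Suppose it holds at layer $\ell<L$. The inequality $|\sigma(a+b)-\sigma(a)-\sigma(b)|\le|a|$, together with (9) and $\kappa^L\le\kappa s_\ell$, gives

$$\sigma(z_\ell)=\sigma(\bar z_\ell)+s_\ell E_\ell\sigma(v_\ell)+e_\ell',\qquad \|e_\ell'\|\le(A_\ell+1)\kappa s_\ell.$$

Substituting this into the next layer yields

$$e_{\ell+1}=\bar W_{\ell+1}\big(s_\ell E_\ell\sigma(v_\ell)+e_\ell'\big)+\frac\gamma\kappa E_{\ell+1}\Omega_{\ell+1}E_\ell^\top\big(\sigma(\bar z_\ell)+e_\ell'\big).$$

Using (9) again, both terms have norm at most a moderate multiple of $s_\ell=\kappa s_{\ell+1}$. This proves the claim.

Choose $\kappa=\varepsilon/(4A_L)$, where we may assume $A_L\ge1$. Then

$$\|f_{\theta(t)}-f_{\bar\theta(t)}-v_L(t)\|\le\varepsilon/4.$$

By (8), the curve interpolates within $\varepsilon$. Every lower bound imposed on $n$ was moderate. ∎

*Proof of Corollary 3.2.* The algorithms commute with permutations of units, so the trained networks are exchangeable. A first-layer unit that starts with negative pre-activation on every training point receives zero gradient forever. Its incoming parameters therefore never change.

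Multiply the initial parameters of a unit by $\sqrt n$ to obtain standard Gaussians $(w,b)$. Put $a=\sqrt{2\log(4B)}$. With probability at least $1/2$, we have $|\langle w,x\rangle|\le a$ on the whole training set. Among such units, consider two groups:

$$-a-1\le b<-a,\qquad\text{and}\qquad b\le-3a-3.$$

A unit belongs to each group with probability at least $2\rho$, where $\rho=B^{-O(1)}$. By a Chernoff bound, both groups have at least $\rho n$ members, except with probability $2e^{-\rho n/4}$.

Their rescaled pre-activations stay in $[-2a-1,0)$ and $(-\infty,-2a-3]$, respectively. Every real number is at distance at least one from one of these intervals. The trained network is thus $\rho$-spread. Apply Theorem 3.1 with $\varepsilon/2$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* It suffices to treat one piece, parametrized on $[-1,1]$. By Lemma 2.1, the polynomial $|\theta(t)|^2-s$ has degree at most $2D$ and is bounded there by $C\sqrt\varepsilon$. Assume $\varepsilon\le1$, and put

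$$T=\tfrac12\varepsilon^{-1/(4D)},\qquad A=\sqrt{s+C}.$$

If $T\ge2$, Chebyshev's inequality gives $|\theta(t)|\le A$ on $[-T,T]$. Bernstein's inequality then gives $|\theta'(t)|\le2DA/T$ on $[-1,1]$. The endpoints are therefore within $8DA\varepsilon^{1/(4D)}$ of each other. If $T<2$, their distance is at most $2A\le8A\varepsilon^{1/(4D)}$. ∎

**From processes to curves.** The remaining upper bounds use processes

$$X_t=p(t)X_0+q(t)X_1,\qquad (X_0,X_1)\sim\nu_*\otimes\nu_*,$$

following the distributional viewpoint of [1]. The random schedule $(p,q)$ is independent of the endpoints and runs from $(1,0)$ to $(0,1)$. Give each unit an independent schedule.

For fixed $\varepsilon$, our schedules are uniformly bounded and uniformly Lipschitz. The law of large numbers on a fine time grid therefore gives

$$\sup_t\big|\mathcal E(\theta(t))-\mathcal E(\operatorname{Law}X_t)\big|\to0$$

in probability as $n\to\infty$. It thus suffices to make $\mathcal E(\operatorname{Law}X_t)\le\varepsilon/2$ for all $t$. Constants below may depend on $\mu,y,\lambda,\nu_*$.

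*Proof of Theorem 4.2.*

### Step 1: Lower bound on segments

Since $V=U$, we have

$$\int V\,d\nu=\lambda\int|u|^2\,d\nu+2\langle f_*-y,f_\nu\rangle.$$

Subtract the same identity for $\nu_*$, and put $s_*=\int|u|^2d\nu_*$. By (2), excess at most $\varepsilon\le1$ implies $\big||\theta|^2-s_*\big|\le C\sqrt\varepsilon$. Every admissible segment $[\theta,\theta']$ therefore satisfies

$$|\theta-\theta'|^2=2|\theta|^2+2|\theta'|^2-4\Big|\frac{\theta+\theta'}2\Big|^2\le8C\sqrt\varepsilon.$$

On the other hand, $|\theta^0-\theta^1|^2\to\mathbb E|X_0-X_1|^2>0$ in probability. Hence $K_n\ge c\,\varepsilon^{-1/4}$ with probability tending to one.

### Step 2: Lower bound on degree

Fix the sign $\tau$ of $a$, and restrict $w$ to one of the finitely many closed convex cones determined by activation patterns on the data. On this region,

$$V(a,w)=\lambda\big(a^2+|w|^2-2|a|\langle g,w\rangle\big)$$

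for some vector $g$. Let $g'$ be the projection of $g$ onto the cone. Then $\langle g,w\rangle\le\langle g',w\rangle$ on the cone, and $\langle g,g'\rangle=|g'|^2$. Since $V(\tau,g')=\lambda(1-|g'|^2)\ge0$, we obtain

$$V(a,w)\ge\lambda\big|w-|a|g'\big|^2.$$

There are thus finitely many lines $\Lambda_1,\dots,\Lambda_Q$ through the origin such that

$$V(u)\ge\lambda\min_j\operatorname{dist}(u,\Lambda_j)^2.$$

Let $u(t)$ be a polynomial of degree at most $D$, and put $I=\int_0^1V(u(t))\,dt$. We have $V(u(t))\le2I$ on a set of measure at least $1/2$. On a set of measure at least $1/(2Q)$, the point $u(t)$ is therefore within $\sqrt{2I/\lambda}$ of a single line. Apply Remez's inequality to the component orthogonal to that line. It gives

$$\Gamma(u(0),u(1))\le(8Q)^{2D}\,\frac{2I}\lambda,$$

where

$$\Gamma(u,v)=\min_j\max\{\operatorname{dist}(u,\Lambda_j),\operatorname{dist}(v,\Lambda_j)\}^2.$$

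Average over the units of an admissible curve. By (2), the average of $I$ is at most $\varepsilon$. The average of $\Gamma$ depends only on the endpoints and converges to $\mathbb E\,\Gamma(X_0,X_1)$. This limit is positive, because $X_0,X_1$ are independent and $\operatorname{supp}\nu_*$ contains two linearly independent points. Hence $D_n\ge c\log(1/\varepsilon)$ for small $\varepsilon$, with probability tending to one.

### Step 3: A criterion for the upper bounds

For $p,q\ge0$ and $u,v\in\operatorname{supp}\nu_*$, homogeneity and the Lipschitz property of ReLU give

$$\|\varphi(pu+qv)-p^2\varphi(u)-q^2\varphi(v)\|\le Cpq.$$

The same estimate holds with $|\cdot|^2$ in place of $\varphi$. Since $V(u)=V(v)=0$, it follows that $V(pu+qv)\le Cpq$. By (2), any nonnegative schedule with $\mathbb E[pq]\le1$ satisfies

$$\mathcal E(\operatorname{Law}X_t)\le C\,\mathbb E[pq]+C\big(\mathbb E[p^2+q^2]-1\big)^2. \tag{10}$$

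### Step 4: Upper bound on segments

Let $K$ be a multiple of four. Consider the planar polygon with vertices

$$\sqrt2\,(\cos\phi_j,\sin\phi_j),\qquad \phi_j=\frac\pi4+\frac{j\pi}K,\qquad 0\le j\le K.$$

Let $r(t)$ be one of its two coordinates, chosen uniformly. Set $p=\max(r,0)$ and $q=\max(-r,0)$. Sign changes occur only at vertices, so $p$ and $q$ are affine on each piece. Moreover,

$$pq=0,\qquad \cos^2\frac{\pi}{2K}\le\mathbb E[p^2+q^2]\le1.$$

By (10), the excess is $O(K^{-4})$.

### Step 5: Upper bound on degree

For $m\ge3$, define

$$S(t)=\mathbb P\big(\operatorname{Bin}(4m,t)\le m\big),\qquad G(t)=1-S(t)^2-S(1-t)^2.$$

Hoeffding's inequality gives $S(t)S(1-t)\le e^{-m/2}$ on $[0,1]$. It also gives $G(t)\le2e^{-m/8}$ when $\min(t,1-t)\le1/8$. By (10), it remains to fill the deficit $G$ with squares of nonnegative polynomials.

The number $G(t)$ is the probability that two independent $\operatorname{Bin}(4m,t)$ variables are neither both at most $m$ nor both at least $3m$. Hence $G(t)=\widehat G(t,1-t)$ for a homogeneous polynomial $\widehat G$ of degree $8m$ with nonnegative coefficients. Put

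$$F(a,b)=(a+b)^{2m}\widehat G(a,b).$$

Only even powers survive in $F(a,b)+F(-a,b)$. Since $G(0)=G(1)=0$, we can write

$$F(t,1-t)+F(-t,1-t)=\sum_{j=1}^{5m-1}r_j(t)^2,\qquad r_j(t)=c_jt^j(1-t)^{5m-j},\quad c_j\ge0.$$

The first term on the left equals $G(t)$. The second satisfies

$$|F(-t,1-t)|\le(1-2t)^{2m}G(t)\le2e^{-m/8}.$$

Here we used the bound on $G$ near the endpoints, and $|1-2t|\le3/4$ elsewhere. The first inequality also shows that $0\le r_j\le\sqrt2$ on $[0,1]$.

Take $q(t)=S(1-t)$. For each $j$, take $p=S+e^{m/2}r_j$ with probability $e^{-m}$. With the remaining probability, take $p=S$. These schedules have the correct endpoints and degree at most $5m$. They satisfy

$$\mathbb E[pq]=O(me^{-m/2}),\qquad \big|\mathbb E[p^2+q^2]-1\big|\le2e^{-m/8}+O(me^{-m/2}).$$

By (10), $m=O(\log(1/\varepsilon))$ suffices. ∎

*Proof of Theorem 4.4.*

### Step 1: The cost of one crossing

Since tanh is bounded, $V(u)\to\infty$ as $|u|\to\infty$. Let $3h=\operatorname{dist}(Z_0,Z_1)$, and define

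$$\mathcal G=\{u:\operatorname{dist}(u,Z_0\cup Z_1)\ge h\}.$$

Then $\inf_{\mathcal G}V>0$. Choose $A_0$ such that $|u|\ge A_0/2$ implies $u\in\mathcal G$.

Parametrize each polynomial piece on $[-1,1]$ and substitute $t=-\cos\phi$, with $\phi\in[0,\pi]$. Concatenation gives a parameter interval $[0,K\pi]$. Consider a unit $u(\phi)$ that travels from $Z_0$ to $Z_1$, and put $A=\max_\phi|u(\phi)|$. Bernstein's inequality shows that $u$ is $DA$-Lipschitz in $\phi$.

If $A\le A_0$, its distance from $Z_0$ passes through $[h,2h]$. It therefore spends parameter time at least $h/(DA_0)$ in $\mathcal G$. If $A>A_0$, then $|u|\ge A/2$ on an interval of length at least $1/(2D)$, and the unit is in $\mathcal G$ throughout that interval. In either case,

$$\int_0^{K\pi}V(u(\phi))\,d\phi\ge\frac{c_1}{D}$$

for a constant $c_1>0$.

### Step 2: Independence forces many crossings

With probability tending to one, at least a fraction $\nu_*(Z_0)\nu_*(Z_1)/2$ of the units start in $Z_0$ and end in $Z_1$. This event does not depend on the curve. Averaging Step 1 over the units and using (2) gives

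$$K\pi\sup_t\mathcal E(\theta(t))\ge\frac{c_1\,\nu_*(Z_0)\nu_*(Z_1)}{2D}.$$

This proves both lower bounds.

### Step 3: Upper bounds

Use schedules with $p=1-q$ and $0\le q\le1$. Rounding $q(t)$ to the nearer of $0$ and $1$ turns $X_t$ into a variable with law $\nu_*$. The maps $\varphi$ and $V$ are Lipschitz on the convex hull of $\operatorname{supp}\nu_*$. Hence (2) gives

$$\mathcal E(\operatorname{Law}X_t)\le C\,\mathbb E\min\{q(t),1-q(t)\}. \tag{11}$$

For a polygon, let $q$ rise linearly from $0$ to $1$ on a uniformly chosen one of $K$ equal intervals. The right side of (11) is then $O(1/K)$.

For a polynomial, we use a Jackson-type kernel. Let $m\ge3$ be odd and put $J(r)=(T_m(r)/r)^4$, where $T_m$ is the Chebyshev polynomial. This is a polynomial of degree $4m-4$. On $[-1,1]$ we have $|T_m(r)|=|\sin(m\arcsin r)|$. Thus $J(r)\le r^{-4}$ there, and $J(r)\ge(2m/\pi)^4$ for $|r|\le1/m$.

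Draw $s$ uniformly from $[0,1]$ and set

$$q(t)=\frac{\int_0^tJ(r-s)\,dr}{\int_0^1J(r-s)\,dr}.$$

The denominator is at least $cm^3$, so

$$\min\{q(t),1-q(t)\}\le C\min\{1,(m|t-s|)^{-3}\}.$$

Averaging over $s$ gives $O(1/m)$, uniformly in $t$. Since $q$ has degree at most $4m$, (11) completes the proof. ∎

**Example D.1.** Let $\sigma=\tanh$, and let $\nu_*$ be invariant under $u\mapsto-u$. Symmetrizing any minimizer gives such a minimizer. Suppose that $V(0)>0$. Then $V(0,w)=V(0)+\lambda|w|^2>0$, so the hyperplane $\{a=0\}$ separates $\{V=0\}$ into two compact sets of mass $1/2$. Thus $\nu_*$ is multi-modal.

For finitely supported $\mu$, we have $V(0)>0$ whenever $\|f_*\|$ exceeds a constant $C_\mu$ depending only on the inputs. To see this, write

$$U(a,w)=\lambda(a^2+|w|^2)+aH(w).$$

The function $H$ lies in the finite-dimensional span of the functions $w\mapsto\tanh\langle w,(x,1)\rangle$, with $x\in\operatorname{supp}\mu$. If $V(0)=0$, then $U\ge0$, and so $\sup_{w\ne0}|H(w)|/|w|\le2\lambda$. Equivalence of norms on this span gives $\sup|H|\le2\lambda C_\mu$. Every minimizer of $U$ has $a=-H(w)/(2\lambda)$, so $|a|\le C_\mu$ on $\operatorname{supp}\nu_*$. Therefore $\|f_*\|\le C_\mu$.
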